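# When FLARE MCMC Freezes: A Sharp Ergodicity Threshold for Layer Tuning with Covariance Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity Markov chain Monte Carlo (MCMC) builds proposals for an expensive posterior from short chains on cheaper approximations. FLARE MCMC nests $J$ such chains of length $M$, adds a tuned constant to each coarse density, and learns the innermost proposal covariance from the coarsest chain. Its ergodicity theorem assumes a domain of finite volume. We determine exactly how far ergodicity extends to $\mathbb R^d$. We assume that the target potential is a bounded perturbation of a convex function with superlinear power growth, that the coarse densities are regular and integrable, that the added constants stay in a compact subinterval of $(0,\infty)$, and that their learning rate decreases to zero. The covariance follows the adaptive Metropolis rule with scale $s$, refreshed once per finest step. The sampler is then ergodic from every start if and only if

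$$s\,(M^J+1)\le 2+4/d .$$

Above this threshold it stops moving forever with positive probability, even when the target is Gaussian and every fidelity is exact. The threshold persists when the added constants are weighted by a prior that is uniform on a ball of radius $L$, or isotropic Gaussian with scale $L$. Below it, the time to reach a fixed accuracy is bounded as $L\to\infty$. Above it, for each $b<d$, the chain stalls at suitable fixed starts for $L^b$ steps with probability bounded away from zero.

## 1. Introduction

When each likelihood evaluation requires a simulation, the cost of MCMC is governed by the number of evaluations of the most accurate model. Layered samplers reduce this number by letting chains on coarser models generate the proposals.

FLARE MCMC, introduced by Venkatesan et al. [14], equips this recursion with two adaptations. *Layer tuning* adds a constant, which we call a *floor*, to each coarse density, so that the coarse chains explore beyond their own modes. *Covariance adaptation* applies the adaptive Metropolis (AM) rule [3] to the states of the coarsest chain. Ergodicity of layer tuning is proved in [14, Section 3.5] on domains of finite volume. The algorithm uses only density ratios, so it also runs on $\mathbb R^d$, which is the parameter space of the subsurface flow experiment in [14].

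On large domains the two adaptations interact. Heuristically, a coarsest chain that leaves the modes sees only the floor, and performs a free random walk for $M^J$ steps. These states enter the covariance estimate even if the finest layer rejects the result. Their average spread is $(M^J+1)/2$ times the proposal covariance, and AM multiplies it by $s$. The covariance should therefore grow like $t^{\kappa-1}$, where

$$\kappa=\frac{s\,(M^J+1)}{2}.$$

The finest acceptance probability then decays like $t^{-d(\kappa-1)/2}$, which is summable exactly when $\kappa>1+2/d$.

We prove that this is the true threshold for the algorithm of Section 3.1 under Assumption 3.1, and that the critical case is ergodic (Theorem 3.6). The threshold does not depend on the accuracy of the coarse models. Learning the covariance from the finest chain removes it (Corollary 3.7). On a large ball, freezing is replaced by a stall whose length is the volume, up to an arbitrarily small loss in the exponent (Theorem 3.8).

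## 2. Background

Let $\pi\propto\tilde\pi_0$ be the target on $\mathbb R^d$, and let $\|\cdot\|$ denote total variation distance. A sampler $(\theta_t)$ is *ergodic* from a given start if $\|\mathcal L(\theta_t)-\pi\|\to0$. It satisfies the *weak law* if $n^{-1}\sum_{t<n}g(\theta_t)\to\pi(g)$ in probability for every bounded measurable $g$. It *freezes* if $\theta_t$ is eventually constant.

### 2.1. Layered proposals

Let $\tilde\pi_1,\dots,\tilde\pi_J$ be unnormalized coarse densities with floors $\omega_1,\dots,\omega_J$. Put $\psi_0=\tilde\pi_0$, $\psi_j=\tilde\pi_j+\omega_j$ for $1\le j\le J$, and $\psi_{J+1}=1$.

From a state $z$, layer $J$ proposes $y=z+\xi$ with $\xi\sim\mathcal N(0,C)$. A layer $j<J$ proposes the endpoint $y$ of $M$ steps of layer $j+1$ started at $z$. Layer $j$ accepts with probability

$$\mathcal A_j(z\to y)=\min\left(1,\frac{\psi_j(y)\,\psi_{j+1}(z)}{\psi_j(z)\,\psi_{j+1}(y)}\right).\tag{2.1}$$

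For fixed $C$ and $\omega$, induction shows that layer $j$ is reversible for $\psi_j(x)\,dx$, whether or not this measure is finite. The finest kernel $P_{C,\omega}$ therefore preserves $\pi$.

### 2.2. Related Work

Proposals based on a cheap approximation go back to Liu [8] and Christen and Fox [1]. Lykkegaard et al. [9] developed the recursive version. Kutri and Scheichl [5] bound the mixing time of a surrogate-based sampler with fixed tuning. Sang et al. [13] extend FLARE MCMC to blocks of parameters and prove convergence under a global minorization condition. They weight each floor by the prior, which makes the coarse targets proper. Theorem 3.8 treats this weighting for two families of priors.

Haario et al. [3] analyzed AM on bounded domains. Saksman and Vihola [12] proved a strong law on $\mathbb R^d$ for superexponential targets with regular contours. We borrow two ideas from their work: tracking the drift constants as the covariance grows, and bounding the growth of the chain by a drift inequality that holds for all covariances. In their setting the covariance grows more slowly than every power of $t$. Vihola [15] showed that the AM covariance diverges on an improper uniform target. This is the closest precedent for the feedback studied here, but in that setting every proposal is accepted and there is no posterior to sample.

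Roberts and Rosenthal [11] proved ergodicity by comparison with a fixed kernel, assuming diminishing adaptation and *containment*, which requires the mixing times to be bounded in probability. Our ergodicity proof adapts their comparison. Fort et al. [2] showed that containment is not necessary; their two-state example with a prescribed slowdown is discussed in [7]. Łatuszyński et al. [6] constructed an adaptive Gibbs sampler that fails despite diminishing adaptation. Here the slowdown is produced by a published algorithm on a Gaussian target, and we locate the exact point at which it destroys ergodicity. We know of no earlier threshold of this kind for a layered sampler.

## 3. The Ergodicity Threshold

### 3.1. Algorithm Specification

A *sweep* is one step of the finest layer. It contains $N=M^J$ coarsest steps, where $M,J\ge1$. Sweep $t$ moves from $\theta_t$ to $\theta_{t+1}$ using the covariance $C_t$. As in [14, Algorithm 2], when a subchain of layer $j$ has run from $z$ to $y$, its floor is replaced by

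$$\omega_j+\eta_t\left(\frac1{\psi_j(z)}-\frac1{\psi_j(y)}\right),\tag{3.1}$$

clipped to $[\underline\omega,\overline\omega]$. Layer $j-1$ then makes its decision.

Let $Z_{t,k}$ be the state after the $k$th coarsest step of sweep $t$. The *history* at time $t$ consists of $\theta_0$ and the $Nt$ points $Z_{u,k}$ with $u<t$. Let $m_t$ be its mean. Fix $s,\epsilon>0$, an integer $t_*\ge1$ and a matrix $C_0\succ0$. The AM rule uses $C_t=C_0$ for $t<t_*$, and afterwards

$$C_t=\frac st A_t,\qquad A_t=\epsilon tI+\frac1N\sum_{z\in\text{history}}(z-m_t)(z-m_t)^{\mathsf T}.\tag{3.2}$$

The description in [14] does not specify when the covariance is refreshed or how the floors are kept bounded. Refreshing between sweeps and clipping are our choices.

**Assumption 3.1.**

(a) $\tilde\pi_0=e^{-U-W}$, where $W$ is bounded and measurable and $U\ge0$ is convex. For some $\alpha>1$, the ratio $U(x)/|x|^\alpha$ is bounded away from $0$ and $\infty$ for large $|x|$.

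(b) For $j\ge1$, $\tilde\pi_j$ is positive, continuous and integrable, and tends to zero at infinity.

(c) $0<\underline\omega\le\overline\omega<\infty$, and $\eta_t$ is nonincreasing with limit zero.

This assumption is in force throughout. We also consider a version with a proper prior

$$p_L(x)=\mathbf 1\{|x|\le L\}\qquad\text{or}\qquad p_L(x)=e^{-|x|^2/(2L^2)}.\tag{3.3}$$

In that version the $\tilde\pi_j$ are likelihoods, layer $j$ targets $p_L\psi_j$, and the posterior is $\pi^L\propto p_L\tilde\pi_0$. The only change to the algorithm is a factor $p_L(y)/p_L(z)$ in the coarsest acceptance ratio. Unless $L$ is mentioned, $L=\infty$ and $p_L=1$.

We write $\mathbb E_t,\mathbb P_t$ for conditioning on the past $\mathcal F_t$ before sweep $t$, and define

$$\rho_t=(\det C_t)^{-1/2},\qquad f=\frac{\max_{j\ge1}\tilde\pi_j}{\underline\omega},\qquad p_*=(1+\sup f)^{-2(M+\dots+M^J)}.$$

Positive constants $c,K$ may change from line to line. They may depend on the densities and tuning constants, but not on $t$, $L$ or the current state.

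### 3.2. Speed of the Finest Chain

The next two lemmas hold for any $\mathcal F_t$-measurable covariances with $C_t\succeq\epsilon_0I$ for a fixed $\epsilon_0>0$. This includes (3.2). The first identifies $\rho_t$ as the rate at which the finest chain evolves.

**Lemma 3.2.** *There is $\beta\in(0,1/2]$ such that, with $V=e^{\beta U}$:*

*(a) $\mathbb P_t(\theta_{t+1}\ne\theta_t)\le K\rho_t(1+|\theta_t|)^d$.*

*(b) $\mathbb E_tV(\theta_{t+1})\le(1-c\rho_t)V(\theta_t)+K\rho_t$.*

*(c) Almost surely, for all large $t$, $V(\theta_t)\le t^3$ and $\max_{u\le t}|\theta_u|\le\log t$.*

The second allows the mixing time $1/\rho_t$ to be almost as long as the entire run.

**Lemma 3.3.** *Suppose that almost surely, for all large $t$,*

$$t\rho_t\ge\log^6t,\tag{3.4}$$

$$e^{-(\log^3t)/t}\,C_t\preceq C_{t+1}\preceq e^{(\log^3t)/t}\,C_t.\tag{3.5}$$

*Then the sampler is ergodic and satisfies the weak law.*

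These lemmas are proved in Appendices A and B.

### 3.3. Growth of the Covariance

We now use the rule (3.2).

**Lemma 3.4.** *From every start, the following hold almost surely.*

*(a) Condition (3.5) holds for all large $t$.*

*(b) If $\kappa\le1+2/d$, then $\liminf_t\log(t\rho_t)/\log t>0$.*

*(c) $\operatorname{tr}C_t^{-1}=O(t^{1-\kappa p_*})$.*

Part (b) includes equality. The finest chain spends enough time near the origin, where some coarse proposals are rejected, to reduce the growth exponent strictly. Part (c) forces growth when the floors are high. For arbitrary floors, growth can be sustained while the finest chain sits in the tails.

**Lemma 3.5.** *Let $\kappa>1+2/d$ and $0<b<d$. There is $R>0$ with the following properties.*

*(a) From every start, with positive probability the sampler freezes at a point of norm at least $R$. If $|\theta_0|\ge R$, then with positive probability it never moves.*

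*(b) For either prior in (3.3) and every fixed $\theta_0$ with $|\theta_0|\ge R$,*

$$\liminf_{L\to\infty}\ \mathbb P(\theta_t=\theta_0\text{ for all }t\le L^b)>0.$$

These lemmas are proved in Appendices C and D.

### 3.4. Ergodicity of Layer Tuning

**Theorem 3.6.** *Under Assumption 3.1, consider the sampler (2.1), (3.1), (3.2) on $\mathbb R^d$.*

*(a) If $\kappa\le1+2/d$, it is ergodic and satisfies the weak law from every start.*

*(b) If $\kappa>1+2/d$, then from every start it freezes with positive probability and the weak law fails. For all sufficiently large $|\theta_0|$, we have $\inf_t\|\mathcal L(\theta_t)-\pi\|>0$.*

*(c) If $\kappa p_*>1+2/d$, it freezes almost surely from every start.*

*Proof.* Part (a) follows from Lemmas 3.3 and 3.4(a),(b).

For (b), use Lemma 3.5(a). With positive probability, the averages of $\mathbf 1\{|\theta_t|<R\}$ tend to zero, although this set has positive target probability. If $|\theta_0|\ge R$, the law of $\theta_t$ has an atom of mass bounded below, while $\pi$ has no atoms.

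For (c), Lemma 3.4(c) gives $\rho_t=O(t^{-d(\kappa p_*-1)/2})$. By Lemma 3.2(a),(c), the conditional probabilities of moving are almost surely summable. The conditional Borel–Cantelli lemma finishes the proof. ∎

Part (a) is beyond the reach of containment. If $1/p_*<\kappa\le1+2/d$, the estimate used for (c) shows that the probability of moving tends to zero. The mixing times of the current kernels then diverge almost surely, yet the sampler is ergodic.

**Corollary 3.7.** *Under Assumption 3.1, suppose that $C_t$ is constant, or that (3.2) is replaced by $C_t=s(\operatorname{Cov}(\theta_0,\dots,\theta_t)+\epsilon I)$. Then the sampler is ergodic and satisfies the weak law from every start, for all $s$, $M$ and $J$.*

*Proof.* By Lemma 3.2(c), almost surely $C_t=O(\log^2t)$ and $C_{t+1}-C_t=O(t^{-1}\log^2t)$. Since $C_t\succeq\epsilon_0I$, Lemma 3.3 applies. ∎

### 3.5. Finite Volumes and Proper Priors

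**Theorem 3.8.** *Under Assumption 3.1, use the rule (3.2) with either prior in (3.3).*

*(a) If $\kappa\le1+2/d$, then for every start and every $\delta>0$ there is $t$ such that $\|\mathcal L(\theta_t)-\pi^L\|\le\delta$ for all large $L$.*

*(b) If $\kappa>1+2/d$ and $0<b<d$, then for every sufficiently distant fixed start there is $p>0$ with the following property. For all large $L$, with probability at least $p$ the sampler makes no move up to time $L^b$. In particular, $\|\mathcal L(\theta_t)-\pi^L\|\ge p$ for all $t\le L^b$.*

*(c) On the ball, the expected time of the first move from a fixed start is $O(L^d)$. The stall exponent in (b) therefore cannot exceed $d$.*

*Proof.* As $L\to\infty$, the acceptance probabilities converge pointwise to those for $L=\infty$. The law of any fixed number of sweeps thus converges in total variation, and so does $\pi^L$. Hence (a) follows from Theorem 3.6(a). Part (b) is Lemma 3.5(b).

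For (c), the history lies in the ball, so $C_t\preceq KL^2I$ and $\rho_t\ge cL^{-d}$. The sum of the $N$ increments has norm at most $1$ with probability at least $c\rho_t$. Given this sum, the partial sums form a Gaussian bridge with covariance $O(L^2)$. For large $L$, they all have norm at most $L/2$ with probability at least $c$. All decisions then accept with probability bounded below in terms of $\theta_0$. ∎

## 4. Examples

**Exact Gaussian fidelities.** Take $\tilde\pi_j(x)=e^{-|x|^2/2}$ for every $j$, and the scale $s=2.4^2/d$ of [3]. The sampler is ergodic from every start exactly when $2.88(M^J+1)\le d+2$.

| $M$ | $J$ | Ergodic from every start exactly when |
|---|---|---|
| 2 | 1 | $d\ge7$ |
| 2 | 2 | $d\ge13$ |
| 5 | 1 | $d\ge16$ |
| 5 | 2 | $d\ge73$ |

In lower dimensions, freezing is almost sure once $\underline\omega$ is large enough, because $p_*\to1$.

**Bayesian inverse problems.** Assumption 3.1(a),(b) holds for a Gaussian prior, Gaussian noise and bounded continuous forward maps, with $\tilde\pi_j$ the unnormalized posteriors. The same table then applies, whatever the accuracy of the coarse solvers.

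The main experiments in [14] use these four pairs $(M,J)$ with $d\le4$. Our results do not conflict with their reported performance. The value of $s$ is not stated there, and we give no numerical lower bound on the freezing probability when the floors are low.

## 5. Summary

Under Assumption 3.1, FLARE MCMC with the covariance rule (3.2) is ergodic on $\mathbb R^d$ from every start exactly when $s(M^J+1)\le2+4/d$. The finite-volume assumption of [14] can be dropped up to this threshold and no further. Above it, a wide ball or Gaussian prior still permits stalls of length $L^b$ for every $b<d$. On $\mathbb R^d$, estimating the covariance from the finest chain restores ergodicity for every subchain length and depth.

## Appendix A. Transition and Drift Proofs

Condition on $\mathcal F_t$, and write $x=\theta_t$, $C=C_t$, $\rho=\rho_t$ and $|v|_C^2=v^{\mathsf T}C^{-1}v$. Let $\xi_1,\dots,\xi_N$ be the increments of the sweep. Put $[k]=\{1,\dots,k\}$ and $\xi_S=\sum_{i\in S}\xi_i$.

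Every point in the sweep has the form $x+\xi_S$, where its *label* $S$ is determined by the preceding decisions. The label $S_k$ of $Z_{t,k}$ is a subset of $[k]$, and labels only grow along a subchain. For $S\neq\emptyset$, the density of $x+\xi_S$ is at most $\rho\,\varphi(y)$, where $\varphi(y)=\exp(-|y-x|_C^2/(2N))$. In particular,

$$\mathbb E_tf(x+\xi_S)\le K\rho\qquad(S\ne\emptyset).\tag{A.1}$$

Call a decision *inner* if it belongs to a layer $j\ge1$. An inner move from $z$ to $y$ is accepted with probability at least $(1+f(z))^{-1}(1+f(y))^{-1}$. Given the increments, all inner decisions therefore accept with probability at least $p_*$, in which case $S_k=[k]$.

The finest acceptance probability is within a constant factor of $a(x,y)=\min(1,e^{U(x)-U(y)})$. Hence the law of $\theta_{t+1}$ away from $x$ has a density $p$ with

$$c\rho\,a(x,y)\varphi(y)\le p(y)\le K\rho\,a(x,y)\varphi(y).\tag{A.2}$$

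The lower bound uses the event that all inner decisions accept. The upper bound sums over nonempty labels.

*Proof of Lemma 3.2.* (a) We have $U(y)-U(x)\ge c|y|^\alpha$ when $|y|\ge K(1+|x|)$. Thus $\int a(x,y)\,dy\le K(1+|x|)^d$, and (A.2) gives the claim.

(b) Put $\Delta(y)=U(y)-U(x)$ and $\mu(r)=\int_{\Delta\le r}\varphi$. We use three consequences of convexity.

First, for $r\ge1$, the map $y\mapsto x+(y-x)/r$ sends $\{\Delta\le r\}$ into $\{\Delta\le1\}$ and does not decrease $\varphi$. So $\mu(r)\le r^d\mu(1)$.

Second, for $|x|\ge2$, let $y'=y/2+(1/2-1/|x|)x$. This is a convex combination of $y$, $x$ and $0$. If $\Delta(y)\le1$, then

$$\Delta(y')\le\frac12-\frac{U(x)-U(0)}{|x|},\qquad |y'-x|_C^2\le|y-x|_C^2+\frac2{\epsilon_0}.$$

So $\mu(-1/\beta)\ge c\mu(1)$ once $|x|$ is large in terms of $\beta$, with $c$ independent of $\beta$.

Third, for large $|x|$, the set $\{\Delta\le0\}$ contains $x$ and a ball of radius $c|x|$ about $0$. It therefore contains the ball of radius $c$ about $x-x/|x|$, and $\mu(1)\ge c$.

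For $\beta\le1/2$, the first fact and (A.2) give

$$\int_{\Delta>0}(e^{\beta\Delta}-1)\,p\le K\rho\beta\sum_{r\ge1}re^{-(r-1)/2}\mu(r)\le K\rho\beta\,\mu(1).$$

For large $|x|$, the second gives $\int_{\Delta<0}(1-e^{\beta\Delta})\,p\ge c\rho\,\mu(1)$. Choose $\beta$ small and use the third fact. Then $\mathbb E_tV(\theta_{t+1})\le(1-c\rho)V(x)$ outside a fixed ball. Inside that ball, $V(x)$ and $\mu(1)$ are bounded, so $\mathbb E_tV(\theta_{t+1})\le V(x)+K\rho$. This proves (b). Since $\rho\le\epsilon_0^{-d/2}$, we may take $c\rho\le1/2$.

(c) Part (b) gives $\mathbb EV(\theta_t)\le V(\theta_0)+Kt$. By Markov's inequality and Borel–Cantelli, $V(\theta_t)\le t^3$ eventually. Hence $|\theta_t|=O(\log^{1/\alpha}t)$. ∎

## Appendix B. Ergodicity Criterion Proof

**Lemma B.1.** *Let $C\succeq\epsilon_0I$, $\omega\in[\underline\omega,\overline\omega]^J$, $P=P_{C,\omega}$ and $\rho=(\det C)^{-1/2}$.*

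*(a) $\|P^n(x,\cdot)-\pi\|\le KV(x)e^{-c\rho n}$.*

*(b) Let $\delta\le1/4$. Suppose that $e^{-\delta}C\preceq C_t\preceq e^\delta C$, that $\eta_t\le\delta$, and that the floors at time $t$ are within $\delta$ of $\omega$. Then*

$$\|\mathbb P_t(\theta_{t+1}\in\cdot)-P(\theta_t,\cdot)\|\le K\delta\rho V(\theta_t).$$

*Proof.* (a) We follow Hairer and Mattingly [4]. Write the drift bound as $PV\le(1-c_1\rho)V+K_1\rho$. Put $v=V(x)+V(x')$ and $D(x,x')=\mathbf 1\{x\ne x'\}(1+\gamma v)$, with $\gamma$ chosen below. Couple the transitions from $x\ne x'$ maximally.

If $v\ge4K_1/c_1$, the drift reduces the mean of $D$ by at least $\gamma c_1\rho v/2$. Otherwise both points lie in a fixed ball, and by (A.2) the chains meet with probability at least $c_2\rho$. With $\gamma=c_2/(4K_1)$, the mean of $D$ then falls by at least $\rho(c_2/2+\gamma c_1v)$.

In both cases $D$ contracts by a factor $1-c\rho$. Iterate with $x'\sim\pi$, using $\pi(V)<\infty$.

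(b) Let $x=\theta_t$. Away from $x$, each transition law is a finite sum over patterns of inner decisions with nonempty final label $S$. Each term integrates three factors: the density of the increments, the probability of the pattern given the increments, and the finest acceptance probability.

All floors used during the sweep are within $K\delta$ of $\omega$. The second factors thus differ by at most $K\delta$, and the third by at most $K\delta\,a(x,x+\xi_S)$.

Put $E=\sum_i|\xi_i|_C^2$. The first factors are at most $K\rho^Ne^{-3E/8}$, and their logarithms differ by at most $K\delta(1+E)$. They therefore differ by at most $K\delta\rho^Ne^{-E/4}$.

The total difference is at most $K\delta\sum_{S\ne\emptyset}\mathbb E\,a(x,x+\xi_S)$, computed with independent $\mathcal N(0,2C)$ increments. This is at most $K\delta\rho\int a(x,y)\,dy\le K\delta\rho V(x)$. ∎

*Proof of Lemma 3.3.* Put $t_0=t-\lfloor t/\log^4t\rfloor$, $\bar C=C_{t_0}$ and $\bar\rho=\rho_{t_0}$. Let $\sigma$ be the first $u\ge t_0$ at which

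$$e^{-2/\log t}\bar C\preceq C_u\preceq e^{2/\log t}\bar C$$

fails. By (3.5), $\mathbb P(\sigma\le t)\to0$. With probability tending to one,

$$\bar\rho\ge\frac{\log^6t_0}{t_0},\qquad V(\theta_{t_0})\le t^3,\qquad \mathbb P_{t_0}(\sigma\le t)\le\mathbb P(\sigma\le t)^{1/2}.$$

We condition on $\mathcal F_{t_0}$ and work on this event. All $o(1)$ terms are uniform over it. For large $t$ and $t_0\le u<\sigma$, we have $\bar\rho/2\le\rho_u\le2\bar\rho$.

*Step 1: moments.* Iterating Lemma 3.2(b) gives

$$\mathbb E[V(\theta_u);\,\sigma\ge u]\le t^3e^{-c\bar\rho(u-t_0)}+K\le K\tag{B.1}$$

for $u$ in the second half of $[t_0,t]$.

*Step 2: floors.* Fix $Q\ge1$ and $\delta\in(0,1/4]$. Put $\ell=\lceil Q/\bar\rho\rceil=o(t-t_0)$ and $t_1=t-\ell$. We claim that, with probability $1-o(1)$, all floors stay within $\delta$ of their values at $t_1$ until time $t$.

Sweep $u$ changes a floor by at most $K\eta_u$, so the claim is immediate if $K\eta_{t_1}\ell\le\delta$. Suppose otherwise. Then $1/\ell\le K\eta_{t_0}/\delta=o(1)$, and hence $\bar\rho=o(1)$. We show that the floors have already fallen to $\underline\omega$.

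Fix $j$. Let $D_u^+$ and $D_u^-$ be the sums, over sweep $u$, of the positive and negative parts of the bracket in (3.1). A positive part is at most $Kf(y)$, and occurs only if $y$ has a nonempty label. By (A.1), $\mathbb E_uD_u^+\le K\rho_u$.

The first subchain of layer $j$ starts at $\theta_u$. If all its decisions accept and $|\theta_u|\le R$, its endpoint has coarse density at most $\tilde\pi_j(\theta_u)/2$, outside an event of probability $K_R\rho_u$. This follows from (A.1) and Markov's inequality. Thus

$$\mathbb P_u(D_u^-\ge c_R)\ge p_*-K_R\rho_u\ge p_*/2\qquad(|\theta_u|\le R,\ u<\sigma).\tag{B.2}$$

Fix $R$ and an integer $n$, and put $t_2=t_1-n\ell$. For large $t$, (B.1) applies on $[t_2,t]$. Induction over the clipped updates shows that, at all times in $[t_1,t]$,

$$\omega_j-\underline\omega\le\Big(\overline\omega-\sum_{u=t_2}^{t_1-1}\eta_uD_u^-\Big)_++\sum_{u=t_2}^{t-1}\eta_uD_u^+.$$

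The last sum, stopped at $\sigma$, has mean at most $K\eta_{t_0}(n+1)Q=o(1)$.

By (B.1) and Markov's inequality, outside an event of probability $K/\inf_{|x|>R}V(x)+o(1)$, we have $\sigma>t$ and at least half of the sweeps in $[t_2,t_1)$ have $|\theta_u|\le R$. Since $\ell\to\infty$, (B.2) and Chebyshev's inequality for martingales show that at least $p_*n\ell/8$ of these have $D_u^-\ge c_R$, outside a further event of probability $o(1)$.

The first sum is then at least $c_Rp_*n\delta/(8K)$, which exceeds $\overline\omega$ for large $n$. Letting $t\to\infty$ and then $R\to\infty$ proves the claim.

*Step 3: comparison.* Let $P$ be the fixed kernel with covariance $\bar C$ and the floors of time $t_1$. Let $\sigma'$ be the minimum of $\sigma$ and the first time after $t_1$ at which a floor has moved by more than $\delta$. For $0\le g\le1$,

$$g(\theta_t)-P^\ell g(\theta_{t_1})=\sum_{u=t_1}^{t-1}\big(P^{t-u-1}g(\theta_{u+1})-P^{t-u}g(\theta_u)\big).$$

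The terms with $u\ge\sigma'$ telescope to at most $\mathbf 1\{\sigma'<t\}$ in absolute value. By Lemma B.1(b) and (B.1), the other terms contribute at most $K\delta\bar\rho\ell\le K\delta Q$ to the absolute value of the mean. Lemma B.1(a) and (B.1) now give

$$\|\mathbb P_{t_0}(\theta_t\in\cdot)-\pi\|\le K\delta Q+Ke^{-cQ}+o(1).$$

Let $t\to\infty$, then $\delta\to0$, then $Q\to\infty$. We obtain $\mathbb E\|\mathbb P_{t_0}(\theta_t\in\cdot)-\pi\|\to0$, which implies ergodicity.

For bounded $g$ with $\pi(g)=0$, it also gives $\max_{u\le t_0}|\mathbb Eg(\theta_u)g(\theta_t)|\to0$. Since $t-t_0=o(t)$, the averages of $g(\theta_t)$ tend to zero in mean square. ∎

## Appendix C. Covariance Growth Proofs

Let $t\ge t_*$, and let $\lambda_t$ be the smallest eigenvalue of $C_t$. Define

$$v_k=Z_{t,k}-m_t,\qquad w_t=|\theta_t-m_t|_{C_t},\qquad \zeta_t=\sum_{i=1}^N|\xi_i|_{C_t},\qquad H_t=\operatorname{tr}C_t^{-1},$$

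$$T_t=\epsilon dt+\frac1N\sum_{z\in\text{history}}|z|^2,\qquad \tau_t=\frac{sT_t}t\ge\operatorname{tr}C_t.$$

The $\zeta_t$ are independent and identically distributed with Gaussian tails, and $|v_k|_{C_t}\le w_t+\zeta_t$.

In one sweep, the sum in (3.2) increases by $\sum v_kv_k^{\mathsf T}-(\sum v_k)(\sum v_k)^{\mathsf T}/(1+N(t+1))$. By Cauchy–Schwarz,

$$A_t+\frac{t}{(t+1)N}\sum_kv_kv_k^{\mathsf T}\preceq A_{t+1}\preceq A_t+\epsilon I+\frac1N\sum_kv_kv_k^{\mathsf T}.\tag{C.1}$$

In particular, $A_t$ is nondecreasing, so

$$C_t\succeq(u/t)\,C_u\qquad(t_*\le u\le t).\tag{C.2}$$

*Proof of Lemma 3.4(a).* Write each history point as a finest state plus increments. Then (C.2) gives

$$|m_t|_{C_t}\le\max_{u\le t}|\theta_u|_{C_t}+t^{-1/2}\sum_{u=t_*}^{t-1}u^{-1/2}\zeta_u+o(1).$$

The middle term tends to $2\mathbb E\zeta_0$, by the strong law and summation by parts. Lemma 3.2(c) thus gives, almost surely for large $t$,

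$$w_t\le K+2\lambda_t^{-1/2}\log t.\tag{C.3}$$

Now use $\epsilon I\preceq A_t/t$ and $vv^{\mathsf T}\preceq(v^{\mathsf T}A_t^{-1}v)A_t$ in (C.1). For large $t$,

$$A_{t+1}\preceq(1+r_t)A_t,\qquad r_t=\frac Kt\Big(1+\zeta_t^2+\frac{\log^2t}{\lambda_t}\Big).\tag{C.4}$$

Eventually $\zeta_t\le\log t$, so $r_t=O(t^{-1}\log^2t)$. Together with (C.2), this proves (3.5). ∎

*Proof of Lemma 3.4(b).* Put $\chi_t=\mathbf 1\{|\theta_t|\le1\}$ and $q_t=1/(t\rho_t)$. We must show that $q_t$ decays at least as a power of $t$.

*Step 1: one sweep.* Run an auxiliary sweep with the same random numbers, replacing $\tilde\pi_j(\theta_t+\xi_S)$ by zero whenever $j\ge1$ and $S\neq\emptyset$. Its labels $S_k'$ are independent of the increments.

Inner acceptance probabilities and floor updates are Lipschitz in the density values and floors. By (A.1), the inner decisions of the two sweeps differ with probability at most $K\rho_t$.

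If $\chi_t=1$, the auxiliary sweep rejects its first proposal with probability at least some $c_0>0$. Hence $\mathbb E_t|S_k'|\le k-c_0\chi_t$. By Cauchy–Schwarz,

$$\mathbb E_t|Z_{t,k}-\theta_t|^2\le(k-c_0\chi_t+K\sqrt{\rho_t})\operatorname{tr}C_t.$$

Since $C_t\succeq\epsilon_0I$, we have $\rho_t\le K(\operatorname{tr}C_t)^{-1/2}$. Expanding $|Z_{t,k}|^2$ and averaging over $k$ gives

$$\mathbb E_tT_{t+1}\le T_t\Big(1+\frac{\kappa-sc_0\chi_t}t\Big)+K(1+|\theta_t|^2)\Big(\frac{T_t}t\Big)^{3/4}.\tag{C.5}$$

*Step 2: the trace.* Let $\hat\chi_t=1$ if $\kappa<1+2/d$, and $\hat\chi_t=\chi_t$ at equality. Choose $c_1\in(0,1/d]$ such that

$$\kappa-sc_0\chi_t\le\gamma_t:=1+2/d-c_1\hat\chi_t.$$

Put $\Pi_t=\prod_{u=t_*}^{t-1}(1+\gamma_u/u)\ge ct^{1+1/d}$ and $Y_t=T_t/\Pi_t$. Then (C.5) gives

$$\mathbb E_tY_{t+1}\le Y_t+b_t(1+Y_t),\qquad b_t=K(1+|\theta_t|^2)\,t^{-1-1/(4d)}.$$

As in Robbins and Siegmund [10], $(1+Y_t)/\prod_{u=t_*}^{t-1}(1+b_u)$ is a nonnegative supermartingale. By Lemma 3.2(c), $\sum b_t<\infty$ almost surely, so $Y_t$ is almost surely bounded. Since $\det C_t\le\tau_t^d$,

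$$\tau_t=O(t^{2/d}),\qquad q_t=O\Big(\exp\Big(-\frac{c_1d}2\sum_{u<t}\frac{\hat\chi_u}u\Big)\Big).\tag{C.6}$$

Here and below, sums over $u$ start at $t_*$. This settles the case $\kappa<1+2/d$. At equality, it shows that $\bar q=\sup_tq_t<\infty$.

*Step 3: visits to the unit ball.* Call $u$ *flat* if $\lambda_u\ge\log^2u$, and let $\chi_u'$ be the indicator of this event. If $u$ is flat and $|\theta_u|\le\log u$, then (A.2) gives probability at least $c\rho_u$ of moving into the unit ball. In every state, $\mathbb P_u(\chi_{u+1}\ne\chi_u)\le K\rho_u$. For all large $u$, therefore,

$$q_u\,\mathbb E_u(\chi_{u+1}-\chi_u)\ge\frac{c\chi_u'-K\chi_u}u.$$

The martingale differences $q_u(\chi_{u+1}-\mathbb E_u\chi_{u+1})$ have conditional variances at most $Kq_u/u$. These are summable after division by $\log^2(u+1)$. By Kronecker's lemma, the martingale is almost surely $o(\log t)$.

By (C.2), $q_{u-1}-q_u\le K\bar q/u$. Summation by parts gives

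$$\sum_{u<t}q_u(\chi_{u+1}-\chi_u)\le\bar q+K\bar q\sum_{u<t}\frac{\chi_u}u.$$

Combining these estimates,

$$c\sum_{u<t}\frac{\chi'_u}u\le K(1+\bar q)\sum_{u<t}\frac{\chi_u}u+o(\log t).\tag{C.7}$$

*Step 4: the critical case.* Fix a small $\delta>0$ and let $t$ be large. If all times in $[t^{1-\delta},t)$ are flat, then (C.6) and (C.7) give $q_t\le t^{-c'}$, for a random $c'>0$ that does not depend on $t$.

Otherwise, let $u$ be the last time in this interval that is not flat. In (C.4), $r_u=o(1)$, and $r_v\le K(2+\zeta_v^2)/v$ for $u<v<t$. The series $\sum_v(\zeta_v^2-\mathbb E\zeta_v^2)/v$ converges almost surely. Hence $C_t\preceq t^{K'\delta}C_u$ for large $t$, where $K'\ge1$ is deterministic and independent of $\delta$.

Take $\delta=1/(2dK')$. Then $\lambda_t\le t^{1/(2d)}\log^2t\le t^{1/d}$, and

$$\det C_t\le\lambda_t\tau_t^{d-1}=O(t^{2-1/d}).$$

So $q_t=O(t^{-1/(2d)})$ in this case. ∎

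*Proof of Lemma 3.4(c).* Define

$$G_t=\frac s{NH_t}\sum_k|C_t^{-1}v_k|^2\le s(w_t+\zeta_t)^2.$$

Let $B$ be the matrix added to $A_t$ on the left of (C.1), and put $E=A_t^{-1/2}BA_t^{-1/2}$. Then $\operatorname{tr}E\le s(w_t+\zeta_t)^2/t$ and $(I+E)^{-1}\preceq I-(1-\operatorname{tr}E)E$. It follows that

$$\frac{\operatorname{tr}A_{t+1}^{-1}}{\operatorname{tr}A_t^{-1}}\le1-(1-\operatorname{tr}E)\frac{G_t}{t+1}.$$

Whenever $w_t\le t^{1/8}$, we obtain

$$\log\frac{H_{t+1}}{H_t}\le\frac{1-\mathbb E_tG_t}t+e_t,\qquad e_t=\frac{\mathbb E_tG_t-G_t}t+\frac{K(1+\zeta_t)^4}{t^{3/2}}.\tag{C.8}$$

Set $e_t=0$ when $w_t>t^{1/8}$. The first term of $e_t$ is a martingale difference with conditional variance at most $Kt^{-3/2}$. The second is nonnegative with conditional mean at most $Kt^{-3/2}$. So $\sum e_t$ converges almost surely. By Doob's and Markov's inequalities,

$$\mathbb P_{t_1}\Big(\sup_{t_1\le u\le t}\Big|\sum_{v=u}^te_v\Big|>1\Big)\le Kt_1^{-1/2}.\tag{C.9}$$

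Given the increments, all inner decisions accept with probability at least $p_*$. Therefore

$$\mathbb E_t|C_t^{-1}v_k|^2\ge p_*\,\mathbb E_t|C_t^{-1}(\theta_t-m_t+\xi_{[k]})|^2\ge p_*kH_t,$$

and $\mathbb E_tG_t\ge\kappa p_*$. By (C.3), $w_t\le t^{1/8}$ eventually. Summing (C.8) proves the claim. ∎

## Appendix D. Freezing and Stalling Proof

*Proof of Lemma 3.5.* We treat $L\le\infty$ together. For $L=\infty$, positive powers of $L$ are infinite and negative powers are zero. Lemma 3.2(a), (A.1), (C.1), (C.2), (C.8) and (C.9) do not use the coarsest acceptance rule, so they hold for every $L$. Fix $\delta>0$ such that

$$\nu:=\kappa-1-2\delta>2/d,\qquad b<d-3\delta d^2/2.$$

For finite $L$, the prior eventually stops the growth of the largest eigenvalue of $C_t$. We must show that the smallest eigenvalue keeps pace with it.

*Step 1: one sweep.* Let $\theta_t=x$ with $|x|\le L/2$. The *bare sweep* uses the same random numbers, with all coarse densities replaced by zero. Its coarsest states are $N$ steps of random walk Metropolis for $p_L$. Denote its labels by $S_k^\circ$, and put

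$$\kappa_t=\frac sN\sum_k\mathbb E_t|S_k^\circ|,\qquad G_t'=\frac{s(T_{t+1}-T_t)}{\tau_t}.$$

We claim that there is $\gamma>0$ such that, whenever $f(x)\le\gamma$ and $(1+|x|^2)H_t\le\gamma$,

$$\kappa_t\ge\kappa-\delta\quad\text{if }\tau_t\le\gamma L^2,\tag{D.1}$$

$$\mathbb E_tG_t'\le\kappa_t+\delta,\qquad\mathbb E_t(G_t')^2\le K,\tag{D.2}$$

$$\mathbb E_tG_t\ge\kappa_t-\delta\quad\text{if }H_t\ge d/(\gamma L)^2.\tag{D.3}$$

In this step, $o(1)$ tends to zero with $\gamma$, uniformly in $x$, $t$, $L$ and the history. By (A.1), the inner decisions of the real and bare sweeps differ with probability at most $K(f(x)+\rho_t)=o(1)$.

For (D.1), the increments have mean square at most $\gamma L^2$. All bare steps are therefore accepted with probability $1-o(1)$.

For (D.2), consider a bare step from $z$. Its acceptance probability is a nonincreasing function of $|z+\xi|^2-|z|^2$, which has mean $\operatorname{tr}C_t$. A random variable has nonpositive covariance with a nonincreasing function of itself. So the expected increase in squared norm is at most $\operatorname{tr}C_t$ times the acceptance probability. Summing over steps,

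$$\mathbb E_t|x+\xi_{S_k^\circ}|^2\le|x|^2+\mathbb E_t|S_k^\circ|\operatorname{tr}C_t.$$

Now use Cauchy–Schwarz on the event that the sweeps differ, together with $\tau_t\ge\operatorname{tr}C_t\ge(1+|x|^2)/\gamma$. This gives the first bound. The second follows from Gaussian moment bounds.

For (D.3), let $\mathbf e$ be a unit eigenvector of $C_t$ with eigenvalue $\lambda\le\gamma L^2$. Delete from each increment its component along $\mathbf e$. This changes each $|x+\xi_S|^2/L^2$ by at most $K\sqrt\gamma$ in mean. We check that it changes the bare decisions with probability $o(1)$.

This is trivial for $L=\infty$. For the Gaussian prior, the acceptance probabilities are Lipschitz in these normalized squared norms. For the ball, write $\xi_S=r\,u$, where $r$ is the norm of a standard Gaussian vector and $u$ is independent of $r$. For $h\le1/4$, convexity and $|x|\le L/2$ show that $\big||x+ru|/L-1\big|\le h$ confines $\log r$ to an interval of length at most $Kh$. This has probability at most $Kh$, so the deletion moves a point across the boundary with probability $o(1)$.

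The labels obtained after deletion are independent of the components $\xi_i\cdot\mathbf e$, and they agree with both the real and bare labels with probability $1-o(1)$. Put $y=(x-m_t)\cdot\mathbf e/\sqrt\lambda$. By Cauchy–Schwarz,

$$\frac{\mathbb E_t(v_k\cdot\mathbf e)^2}\lambda\ge y^2+\mathbb E_t|S_k^\circ|-o(1)(1+y^2)\ge\mathbb E_t|S_k^\circ|-o(1).$$

If $H_t\ge d/(\gamma L)^2$, eigenvalues above $\gamma L^2$ account for at most a fraction $\gamma$ of $H_t$. Summing over the other eigenvectors with weights $1/(\lambda H_t)$ proves (D.3).

Fix $\gamma$, and choose $R$ such that $f(x)\le\gamma$ for $|x|\ge R$.

*Step 2: remaining at a point.* Let $R'=\max(R+1,|\theta_0|)$. Suppose that at time $t_1$,

$$\theta_{t_1}=x,\quad R\le|x|\le R',\quad H_{t_1}\le h,\quad w_{t_1}\le1,\quad\tau_{t_1}\le\Lambda'.\tag{D.4}$$

We choose $t_1$ large, then $h$ small, and finally $L$ large in terms of all other constants, including $\Lambda'$. We show that the chain remains at $x$ through time $L^b$ with conditional probability at least $1/2$. Define

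$$\bar H_t=3h(t/t_1)^{-\nu}+L^{-2+3\delta d},$$

and let $\sigma$ be the first $t\ge t_1$ with $\theta_t\ne x$ or $H_t>\bar H_t$. Step 1 applies at every time in $[t_1,\sigma)$. At these times, (D.2) gives

$$\log\frac{\tau_{t+1}}{\tau_t}\le\frac{\kappa_t-1+\delta}t+e_t',\qquad e'_t=\frac{G_t'-\mathbb E_tG_t'}t+\frac1{t^2}.\tag{D.5}$$

Set $e_t'=0$ for $t\ge\sigma$. With conditional probability at least $3/4$, the following all hold.

1. Every sum of $e_t$, or of $e'_t$, over an interval in $[t_1,\infty)$ is at most $1$.
2. $\zeta_t\le\log t$ for all $t\ge t_1$.
3. For finite $L$, $\tau_t\le KL^2\log L$ whenever $t_1\le t\le\min(\sigma,L^b)$.

Item 1 follows from (C.9), (D.2) and Doob's inequality, and item 2 from Gaussian tails. Item 3 is automatic on the ball. For the Gaussian prior, a coarsest proposal that raises the squared norm by more than $4dL^2\log L$ is accepted with probability at most $KL^{-2d}$. A union bound suffices, since each state is reached from $x$ by at most $N$ accepted steps.

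Work on this event. By (C.2) and item 2, before $\sigma$ we have

$$w_t\le2w_{t_1}+t^{-1/2}\sum_{u=t_1}^{t-1}u^{-1/2}\zeta_u\le2+2\log t\le t^{1/8}.$$

So (C.8) applies. We claim that $H_t\le\bar H_t$ for all $t_1\le t\le\min(\sigma,L^b)$.

Call $v$ *thin* if $H_v\ge d/(\gamma L)^2$, and *wide* if $\tau_v>\gamma L^2$. Let $u\in[t_1,t]$ be the least time such that all of $[u,t)$ is thin. Since $H_{v+1}\le2H_v$ by (C.2), either $u=t_1$ or $H_u\le2d/(\gamma L)^2$.

Suppose that $[u,t)$ contains no wide time, as is always the case for $L=\infty$. Then (C.8), (D.1) and (D.3) give $H_t\le3H_u(t/u)^{-\nu}\le\bar H_t$.

Otherwise, let $u'$ be the last wide time in $[u,t)$. Add (C.8) and (D.5) over $[u,u')$, using (D.3). The terms $\kappa_v$ cancel, leaving

$$H_{u'}\tau_{u'}\le9L^{2\delta d}H_u\tau_u=O(L^{2\delta d}\log L).$$

The last bound uses (D.4) if $u=t_1$, and item 3 otherwise. Since $u'$ is wide, $H_{u'}=O(L^{-2+2\delta d}\log L)$. The times in $(u',t)$ are thin and not wide, so $H_t\le3H_{u'+1}\le6H_{u'}\le\bar H_t$. This proves the claim.

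On our event, then, stopping by time $L^b$ requires a move. By Lemma 3.2(a) and $\rho_t\le H_t^{d/2}$, the probability that a move causes such a stop is at most

$$K(1+R')^d\sum_{t_1\le t<L^b}\bar H_t^{d/2}\le K(1+R')^d\big(h^{d/2}t_1+L^{\,b-d+3\delta d^2/2}\big)\le\frac14.$$

The chain therefore remains at $x$ with probability at least $1/2$.

*Step 3: reaching (D.4).* First let $L=\infty$, and take $t_1\ge\max(t_*,2d+2)$. If $|\theta_0|\ge R$, put $x=\theta_0$. Otherwise, by (A.2), the first sweep has positive probability of moving to a point $x$ with $R\le|x|\le R+1$.

In every other sweep before $t_1$, require that all inner decisions accept and that the finest layer rejects. This is possible because the finest acceptance probability is at most $1/2$ for distant endpoints.

In the last $2d$ sweeps, require $\xi_1$ to be within distance $1$ of $\pm\Lambda\mathbf e_i$, once for each sign and coordinate vector, and the remaining increments to have norm at most $1$. Confine all earlier increments to a sufficiently large bounded set that does not depend on $\Lambda$. For each large $\Lambda$, this event has positive probability.

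On this event, $m_{t_1}=O(1)$ and $A_{t_1}=2\Lambda^2I+O(\Lambda)$ as $\Lambda\to\infty$. So (D.4) holds for a large fixed $\Lambda$ and some $\Lambda'$. Step 2 proves part (a).

As $L\to\infty$, the law of the first $t_1$ sweeps converges in total variation to its law for $L=\infty$. The same event thus has probability bounded below for large $L$, and Step 2 proves part (b). ∎
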